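# A simpler analysis of the Perceptron algorithm for importance weighted online learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supeesun and Fakcharoenphol [12] showed that the total cost of the mistakes of the importance weighted Perceptron is at most $L+c_{max}C+\sqrt{c_{max}LC}$, where $L$ is the weighted hinge loss of any linear classifier and $C$ measures its size. We prove this by expanding one square and applying the Cauchy–Schwarz inequality once. The reason behind the bound is that the weight vector stays in a fixed ball, however many mistakes are made. No quadratic inequality is solved and no parameter is optimized. The same lines give the general bound, for any margin and starting vector, and correct a scaling error in its original statement.

## 1 Introduction

An online learner labels examples one at a time and sees each true label only after it has answered. In many applications some errors matter more than others. Each example then carries an *importance weight*, which is the price of misclassifying it. The Perceptron algorithm [10] adapts to this setting by multiplying each update by that weight.

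Supeesun and Fakcharoenphol [12] bound the cost of this algorithm by extending an analysis of Gentile [5]. Shorter proofs of Gentile's bound are known, and they extend to weights as well. In all the proofs we know, the analysis of the updates stops short of the theorem. It yields either an inequality with the unknown cost on both sides, which must be solved, or a family of bounds, which must be optimized.

This paper removes that second stage. We bound the weight vector without reference to the algorithm's cost, and the theorem follows by substitution.

### 1.1 Organization

Section 2 fixes notation, reviews the known proofs and explains what is new. The whole proof is in Section 3. Section 4 applies it to multiclass learning.

## 2 Problem setting

In round $t=1,\dots,m$ the learner sees $\mathbf x_t\in\mathbb R^n$ and predicts $\hat y_t$. It is then told the label $y_t$ and a cost $c_t\ge0$. Let $M$ be the set of rounds with $\hat y_t\ne y_t$. The *weighted loss* of the learner is
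$$W=\sum_{t\in M}c_t .$$
All norms are Euclidean, and $(a)_+=\max\{a,0\}$.

### 2.1 Binary classification

Here $y_t\in\{-1,+1\}$, and we write $\mathbf z_t=y_t\mathbf x_t$. The Importance Weighted Perceptron (IWP) starts from a vector $\mathbf w_1$ and predicts the sign of $\langle\mathbf w_t,\mathbf x_t\rangle$, with ties broken arbitrarily. It keeps its vector after a correct prediction. For $t\in M$, the update rule and the fact that the prediction was wrong give
$$\mathbf w_{t+1}=\mathbf w_t+c_t\mathbf z_t,\qquad \langle\mathbf w_t,\mathbf z_t\rangle\le0. \tag{1}$$
We denote the final vector $\mathbf w_{m+1}$ by $\mathbf w$.

### 2.2 Previous work

The main theorem of [12] is the following. For unit costs it is due to Gentile [5]; see also Fink, Shalev-Shwartz, Singer and Ullman [4].

**Theorem 1 ([12, Theorem 3])** *Let $R=\max_t\|\mathbf x_t\|$ and $c_{max}=\max_t c_t$. Suppose that $\mathbf u\in\mathbb R^n$ satisfies $\sum_{t=1}^m c_t(1-\langle\mathbf u,\mathbf z_t\rangle)_+\le L$, and let $C=R^2\|\mathbf u\|^2$. Then IWP, started at $\mathbf w_1=\mathbf 0$, has*
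$$W\le L+c_{max}C+\sqrt{c_{max}LC}.$$

There are two standard routes to such bounds. We describe both with weights, writing $\rho=c_{max}R^2$.

The first goes back to Novikoff [7] and gives the shortest earlier proofs we know. These are the proofs of Wang, Khardon, Pechyony and Jones [13, Theorem 12] and of Mohri and Rostamizadeh [6]; see also [2, 8]. One proves the two estimates
$$\|\mathbf w\|^2\le\rho W,\qquad W\le L+\langle\mathbf u,\mathbf w\rangle, \tag{2}$$
and eliminates $\mathbf w$ by Cauchy–Schwarz to get $W\le L+\|\mathbf u\|\sqrt{\rho W}$. One then solves this quadratic inequality in $\sqrt W$, squares the solution, and simplifies the radical.

The second route follows the distance from the weight vector to a multiple $\lambda\mathbf u$. For separable data this is the idea of Ridgway [9], presented by Block and Levin [3] and recently extended by Bauschke and Tung [1]. It also underlies [5] and [12]. For $\lambda\ge0$ it gives
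$$\|\mathbf w-\lambda\mathbf u\|^2\le\lambda^2\|\mathbf u\|^2+2\lambda L-(2\lambda-\rho)W. \tag{3}$$
One discards the left side, divides by $2\lambda-\rho$, and minimizes over $\lambda>\rho/2$.

### 2.3 Our results

**1. A direct proof of Theorem 1.** We take the value that the second route excludes, $\lambda=\rho/2$, and keep the term that it discards. The unknown $W$ disappears. What remains confines $\mathbf w$ to a ball, and in particular gives
$$\|\mathbf w\|\le\rho\|\mathbf u\|+\sqrt{\rho L}.$$
Substituting this into $W\le L+\|\mathbf u\|\|\mathbf w\|$ gives Theorem 1 term by term.

The ingredients are classical. Inequality (3) is a linear combination of the estimates (2). Keeping a distance term to bound the iterates is also familiar from analyses of gradient descent (see, e.g., [11]). What we have not found in earlier work is the use of the center $\rho\mathbf u/2$ to obtain the explicit mistake bound. The first route is already short, and our proof shares its expansion of a square, its use of Cauchy–Schwarz and its final simplification of a radical. The saving is that the implicit inequality and its solution are gone.

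**2. The general bound by the same argument.** Theorem 4 of [12] allows any margin and any starting vector, and its proof is only sketched there. We prove it in full, with the dependence on the starting vector corrected. Its long radical turns out to be a multiple of the radius of the ball.

## 3 Importance weighted binary classification

We prove the general bound and obtain Theorem 1 as a special case. Nothing from Section 2.2 is assumed.

Fix any $\mathbf w_1,\mathbf u\in\mathbb R^n$ and a margin $\gamma>0$. Let $\rho\ge0$ satisfy $c_t\|\mathbf z_t\|^2\le\rho$ for all $t\in M$. Define
$$D=\sum_{t\in M}c_t\big(\gamma-\langle\mathbf u,\mathbf z_t\rangle\big)_+,\qquad \mathbf p=\frac{\rho}{2\gamma}\,\mathbf u .$$

**Lemma 1** $\ \|\mathbf w-\mathbf p\|^2\le\|\mathbf w_1-\mathbf p\|^2+\rho D/\gamma$.

**Proof:** For $t\in M$, by (1) and the choice of $\rho$,
$$\begin{aligned}
\|\mathbf w_{t+1}-\mathbf p\|^2-\|\mathbf w_t-\mathbf p\|^2
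&=2c_t\langle\mathbf w_t,\mathbf z_t\rangle+c_t^2\|\mathbf z_t\|^2-\frac\rho\gamma\,c_t\langle\mathbf u,\mathbf z_t\rangle\\
&\le\frac\rho\gamma\,c_t\big(\gamma-\langle\mathbf u,\mathbf z_t\rangle\big).
\end{aligned}$$
The vector does not move in the other rounds, so the sum over $M$ telescopes. ∎

**Theorem 2** *The weighted loss of IWP, started at $\mathbf w_1$, satisfies*
$$\gamma W\le D+\langle\mathbf u,\mathbf p-\mathbf w_1\rangle+\|\mathbf u\|\sqrt{\|\mathbf w_1-\mathbf p\|^2+\rho D/\gamma}.$$

**Proof:** Since $\sum_{t\in M}c_t\mathbf z_t=\mathbf w-\mathbf w_1$, the definition of $D$ gives
$$\gamma W-D\le\langle\mathbf u,\mathbf w-\mathbf w_1\rangle=\langle\mathbf u,\mathbf p-\mathbf w_1\rangle+\langle\mathbf u,\mathbf w-\mathbf p\rangle .$$
Bound the last term by Cauchy–Schwarz and Lemma 1. ∎

**Proof of Theorem 1:** Take $\mathbf w_1=\mathbf 0$, $\gamma=1$ and $\rho=c_{max}R^2$, so that $D\le L$. By Theorem 2 and $\sqrt{a+b}\le\sqrt a+\sqrt b$,
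$$W\le L+2\|\mathbf u\|\|\mathbf p\|+\|\mathbf u\|\sqrt{\rho L}=L+c_{max}C+\sqrt{c_{max}LC}.\qquad∎$$

This completes the proof. The two remarks below concern only the strength of Theorem 2.

**Remark 1 (comparison with [12, Theorem 4]).** As in that theorem, take the maxima defining $R$ and $c_{max}$ over $M$ only. Put $\rho=c_{max}R^2$ and $K=c_{max}C$. Substituting the definition of $\mathbf p$ turns Theorem 2 into
$$W\le\frac{D-\langle\mathbf u,\mathbf w_1\rangle}{\gamma}+\frac{K+\sqrt{4\gamma KD+K^2-4\gamma K\langle\mathbf u,\mathbf w_1\rangle+4\gamma^2\|\mathbf u\|^2\|\mathbf w_1\|^2}}{2\gamma^2}. \tag{4}$$
The bound printed in [12] is (4) with $c_{max}\mathbf w_1$ in place of $\mathbf w_1$, where we read the unsubscripted vector in its term $Z$ as $\mathbf w_1$. The two bounds are therefore identical when $\mathbf w_1=\mathbf 0$ or $c_{max}=1$.

The extra factor is a scaling slip. Dividing the costs by $c_{max}$ preserves the run provided $\mathbf w_1$ is divided too, and without this the printed bound can fail. Take $n=1$, $\mathbf w_1=-1$, $\mathbf u=1$, $\gamma=1$, and four copies of the example $(\mathbf x,y,c)=(1,+1,\tfrac14)$. Every round is a mistake, so $W=1$, while the printed bound is $\tfrac14+\tfrac18+\tfrac38=\tfrac34$.

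**Remark 2 (equality).** Let $\mathbf w_1=\mathbf 0$, let $\mathbf x_1,\dots,\mathbf x_m$ be orthonormal, and let every cost be $c$. Choose each label opposite to the prediction, so that $W=cm$. For $\gamma=1$ and $\mathbf u=\alpha\sum_t\mathbf z_t$ with $0\le\alpha\le1$, we have $D=cm(1-\alpha)$ and $K=cm\alpha^2$. The radical in (4) equals $cm\alpha(2-\alpha)$, so (4) holds with equality.

## 4 Importance weighted multiclass classification

The multi-vector method keeps one vector for each of $k$ classes, initially zero. It predicts a class whose vector has the largest inner product with $\mathbf x_t$. After a mistake it adds $c_t\mathbf x_t$ to the vector of $y_t$ and subtracts $c_t\mathbf x_t$ from that of $\hat y_t$.

Stack the $k$ vectors into $\mathbf w_t\in\mathbb R^{kn}$. For $t\in M$, let $\mathbf z_t$ have $\mathbf x_t$ in block $y_t$, $-\mathbf x_t$ in block $\hat y_t$, and zeros elsewhere. This standard embedding satisfies (1), so Theorem 2 applies with $\rho=2c_{max}R^2$. For $\mathbf u=(\mathbf u^1,\dots,\mathbf u^k)$ and $\gamma=1$,
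$$D\le L:=\sum_{t=1}^m c_t\Big(1-\langle\mathbf u^{y_t},\mathbf x_t\rangle+\max_{r\ne y_t}\langle\mathbf u^r,\mathbf x_t\rangle\Big)_+ .$$
With $C=R^2\sum_r\|\mathbf u^r\|^2$, the proof of Theorem 1 gives
$$W\le L+2c_{max}C+\sqrt{2c_{max}LC},$$
which is the weighted form of the known multiclass bound [2, 4].
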